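# Comparison principle and stability for regional optimal control problems with merely continuous interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study a Bolza problem whose dynamics and running cost jump across an interface between two regions, with Filippov's convexification on the interface. The interface is only required to be, locally, the graph of a continuous function. Trajectories may slide along it or cross it infinitely often. We prove a comparison principle for the Hamilton–Jacobi–Bellman equation, in which Ishii's subsolution inequality is tested from both sides. It applies to continuous subsolutions if both velocity sets contain a fixed ball around the origin (controllability), and to Lipschitz subsolutions otherwise. Under controllability, the value function is the unique continuous solution, and it is stable under uniform perturbations and smoothings of the interface. If the interface is a global graph, moving it by $\delta$ changes the value by at most $C\sqrt\delta$, where $C$ does not depend on the graph, and this exponent is optimal. As an application, we obtain a hybrid maximum principle with sliding modes on a Lipschitz interface, for controllable systems whose Hamiltonians are of class $C^1$ and satisfy a non-tangency condition.

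## 1 Introduction

Optimal control theory rests on two tools, the Pontryagin Maximum Principle (PMP in short) [20] and the Hamilton–Jacobi–Bellman (HJB in short) equation. Both were designed for dynamics that are continuous with respect to the state. In a *regional* problem, the state space is divided into regions, each with its own dynamics and cost, and both tools have to be completed by conditions on the interface. For the PMP, this leads to the Hybrid Maximum Principle (HMP in short), see, *e.g.*, [5, 8, 17] for smooth interfaces.

Bayen, Bouali and Nacry [9] obtained an HMP for a Lipschitz interface by mollifying the interface and passing to the limit. They assume that all velocities cross the interface in the same direction, so that a trajectory meets it at most once. This hypothesis is what guarantees that the mollified problems converge to the original one. Without it, an optimal trajectory may slide along a groove of the interface, mixing the two dynamics, and mollification may destroy the groove. Limits of trajectories remain admissible [9, Proposition 3.1], but they might all be far from optimal. This raises a question that precedes any optimality condition: is a regional problem with a nonsmooth interface stable, and is its value determined by a local equation?

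For smooth interfaces, much is known. Barles, Briani and Chasseigne [3, 4] showed, for flat and then $W^{2,\infty}$ interfaces, that viscosity solutions in the sense of Ishii [19] need not be unique. They singled out the value function by an additional inequality involving the tangential velocities. Other junction conditions are given in [18, 21], and corners are covered by the theory of stratified problems [6, 11]. Stability has been proved for a smoothing of the dynamics across a hyperplane [3] and for periodic oscillations about a hyperplane [1]. These works use tangent spaces or flatten the interface. Lipschitz discontinuity sets are allowed in [15, 24], where the discontinuity lies in a scalar coefficient, so that the two Hamiltonians are ordered. The theories of [12, 13] allow very rough Hamiltonians. However, the first defines solutions through the optimal cost itself, and the second through almost everywhere inequalities, which do not see sliding. To our knowledge, no comparison principle characterizing the value function was available for two unordered Hamiltonians and a general Lipschitz interface.

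The objective of this paper is to answer the above question for every interface that is locally the graph of a continuous function, such as a Weierstrass or Brownian graph. Our junction condition involves neither a normal vector nor a tangent space. It consists in testing Ishii's subsolution inequality from below as well as from above. The main result (Theorem 4.1) is a comparison principle for this notion, valid when the two dynamics are controllable or the subsolution is Lipschitz continuous. Under controllability, the same estimate gives the convergence of values and optimal trajectories under uniform approximations of the interface, including the mollification of [9] (Theorem 4.2). We then carry out the program of [9] in the presence of sliding modes. This gives an HMP on a Lipschitz interface for controllable systems with $C^1$ Hamiltonians, under a non-tangency condition on the data (Theorem 5.1).

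Our methodology is the following. We give each dynamics its own clock, so that a short arc of any trajectory becomes a curve on a surface parametrized by the two clocks. We translate this surface slightly toward the first region and follow the subsolution forward in time from the beginning of the arc. We then translate it toward the second region and follow the subsolution backward in time from the end of the arc. In the plane of the clocks, both paths stay on the same side of the original curve, so they must meet, and joining them yields the estimate. Testing a convex equation from below, in connection with backward trajectories, is an idea of Barron and Jensen [7] and Frankowska [16]. Translating into a region goes back to Soner [23], see also [24]. The two-clock surface and the crossing argument appear to be new.

Controllability is incompatible with the transverse hypothesis of [9], so Theorems 4.2 and 5.1 concern the regime that is excluded there. It is also stronger than the controllability in the normal direction that suffices in [4] for smooth interfaces.

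The plan of the paper is as follows. Section 2 introduces the problem and the notion of solution. Section 3 defines the perturbed problems and proves the main estimate. Section 4 contains the comparison and stability theorems, together with examples showing their limits. The HMP is derived in Section 5, and Section 6 lists some perspectives.

## 2 Statement of the regional optimal control problem

### 2.1 Notation and preliminaries

We write $B[x,r]$ for a closed Euclidean ball, $|J|$ for the length of an interval, $a^\pm:=\max(\pm a,0)$, and $\operatorname{osc}_J$ for the oscillation over $J$. The Clarke subdifferential is denoted by $\partial_C$, and the Fréchet super- and subdifferentials by $D^+$ and $D^-$. Thus $\zeta\in D^+W(z)$ (resp. $D^-W(z)$) if and only if $\zeta=\nabla\varphi(z)$ for a $C^1$ function $\varphi$ such that $W-\varphi$ has a strict local maximum (resp. minimum) at $z$.

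A multimapping is called *regular* if it is bounded and has a closed graph and nonempty convex values. The associated differential inclusion then has forward and backward solutions from every point [2]. We shall use the following weak decrease theorem [14, Chapter 4, Sections 5 and 6].

**Theorem 2.1.** *Let $O\subset\mathbb R^d$ be open, let $W:O\to\mathbb R$ be lower semicontinuous, and let $G:\mathbb R^d\rightrightarrows\mathbb R^d$ be regular. Suppose that $\min_{\xi\in G(z)}\zeta\cdot\xi\le0$ for all $z\in O$ and $\zeta\in D^-W(z)$. Then every $z_0\in O$ is the initial point of a solution of $\dot z\in G(z)$ such that $W(z(t))\le W(z_0)$ as long as $z([0,t])\subset O$.*

### 2.2 Problem statement

Let $T>0$ and let $U\subset\mathbb R^m$ be nonempty and compact. The following hypotheses hold throughout the paper, for $i=1,2$:

- the dynamics $f_i:\mathbb R^n\times U\to\mathbb R^n$ and the running cost $\ell_i:\mathbb R^n\times U\to\mathbb R$ are continuous, bounded by $M>0$, and $K$-Lipschitz with respect to $x$;
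- the set $\{(f_i(x,u),\ell_i(x,u)+r)\ ;\ u\in U,\ r\ge0\}$ is convex for every $x$;
- the terminal cost $g:\mathbb R^n\to\mathbb R$ is Lipschitz continuous.

Given a continuous function $\psi:\mathbb R^n\to\mathbb R$, we set $X_1:=\{\psi<0\}$, $X_2:=\{\psi>0\}$ and $\Gamma:=\{\psi=0\}$.

**Assumption 2.1.** *Every point of $\Gamma$ is the center of a ball on which $\psi$ is strictly increasing in the direction of some unit vector $e$.*

We say that this assumption holds *with linear growth* if, in each of these balls, $\psi(x+re)-\psi(x)\ge cr$ for $r\geq0$, with some $c>0$.

**Remark 2.1.** Assumption 2.1 holds with linear growth if $\psi(x)=x_n-\varphi(x_1,\dots,x_{n-1})$ with $\varphi$ continuous. By separation and the mean value theorem, the same is true if $\psi$ is locally Lipschitz and $0\notin\partial_C\psi(x)$ on $\Gamma$. More generally, suppose that $X_1$ and $X_2$ are locally the two sides of a continuous graph in a direction $e$. Then the signed distance to $\Gamma$ satisfies Assumption 2.1. Indeed, a small translation along $e$ sends a small closed ball of $\overline X_2$ into $X_2$, and symmetrically for $X_1$.

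The next hypothesis is in force only where it is mentioned.

**Assumption 2.2 (controllability).** *There is $c_0>0$ such that $B[0,c_0]\subset f_i(x,U)$ for all $x\in\mathbb R^n$ and $i=1,2$.*

A *process* on an interval consists of measurable weights $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$, measurable controls $u_1,u_2$ with values in $U$, and an absolutely continuous trajectory $x$ such that
$$\dot x=\theta_1f_1(x,u_1)+\theta_2f_2(x,u_2)\quad\text{a.e.}$$
Its running cost over $J$ is $\mathcal L(J):=\int_J\sum_i\theta_i\ell_i(x,u_i)\,\mathrm dt$. For $\delta\ge0$, define $I_\delta(x)\subset\{1,2\}$ by
$$1\in I_\delta(x)\iff\psi(x)\le\delta,\qquad 2\in I_\delta(x)\iff\psi(x)\ge-\delta.$$
Note that $I_\delta(y)\subset I_\delta(x)$ for $y$ near $x$. A process is *$\delta$-admissible* if $\theta_i(t)=0$ for a.e. $t$ such that $i\notin I_\delta(x(t))$. It is *admissible* if this holds with $\delta=0$. We study the problem
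$$V(t,y):=\inf\big\{\mathcal L([t,T])+g(x(T))\ ;\ \text{admissible processes with }x(t)=y\big\}.\tag{2.1}$$
For $\ell_1=\ell_2=0$, this is the Mayer problem for the Filippov inclusion considered in [9, Section 2.2].

### 2.3 Two-sided subsolutions

The Hamiltonians are
$$H_i(x,p):=\max_{u\in U}\{p\cdot f_i(x,u)-\ell_i(x,u)\},$$
and the HJB equation reads $-\partial_tw+H_i(x,-\nabla_xw)=0$ in $(0,T)\times X_i$.

**Definition 2.1.** *A continuous function $w:[0,T]\times\mathbb R^n\to\mathbb R$ is a two-sided $\delta$-subsolution if, for all $(t,x)\in(0,T)\times\mathbb R^n$,*
$$-q+\min_{i\in I_\delta(x)}H_i(x,-p)\le0\qquad\text{for all }(q,p)\in D^+w(t,x)\cup D^-w(t,x).\tag{2.2}$$
*For $\delta=0$, it is called a two-sided subsolution. A lower semicontinuous function $\overline w:[0,T]\times\mathbb R^n\to\mathbb R$ is a supersolution if, for all $(t,x)\in(0,T)\times\mathbb R^n$,*
$$-q+\max_{i\in I_0(x)}H_i(x,-p)\ge0\qquad\text{for all }(q,p)\in D^-\overline w(t,x).\tag{2.3}$$
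*A solution is a two-sided subsolution that is also a supersolution.*

The inequalities differ from Ishii's only by the presence of $D^-w$ in (2.2). The following example, modeled on [3], shows why it is needed. Take $n=1$, $\psi(x)=x$, $f_i=u\in[-1,1]$, $\ell_1=1+u$, $\ell_2=1-u$ and $g(x)=|x|$. Then $w=T-t+|x|$ is an Ishii solution. However, $V(t,0)=0$, since one can rest at the origin at no cost by mixing the two dynamics. The element $(-1,0)\in D^-w(t,0)$ violates (2.2).

## 3 Perturbation of the interface and main estimate

### 3.1 Definition of the perturbed problems

A *switching rule* is a regular multimapping $\Theta:\mathbb R^n\rightrightarrows[0,1]$. It has *width $\delta$* if $\Theta=\{1\}$ on $\{\psi<-\delta\}$ and $\Theta=\{0\}$ on $\{\psi>\delta\}$. A *$\Theta$-process* is a process with $\theta_1(t)\in\Theta(x(t))$ a.e. It is $\delta$-admissible when $\Theta$ has width $\delta$. We denote by $V_\Theta$ the value function (2.1) computed over $\Theta$-processes. There are two main examples.

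- If $\tilde\psi$ is continuous and $|\tilde\psi-\psi|\le\delta$, the regional problem defined by $\tilde\psi$ corresponds to a rule of width $\delta$. This covers the mollified interfaces of [9], and Problem (2.1) itself for $\tilde\psi=\psi$.
- A single-valued rule interpolates continuously between the two dynamics in a layer around $\Gamma$, as in [3, 17].

Since velocities are bounded, for initial points in a bounded set it is enough to check the width on a large closed ball. Outside the interior of this ball, one replaces $\Theta$ by the largest rule of width $\delta$.

**Proposition 3.1.** *Let $\Theta$ be a rule of width $\delta$.*

(i) *The infimum defining $V_\Theta$ is attained. Moreover, if $\Theta_k$ has width $\delta_k\to0$, then every sequence of $\Theta_k$-processes on $[0,T]$ with a common initial point has a subsequence whose trajectories converge uniformly to the trajectory of an admissible process. The cost of this process is at most the lower limit of their costs.*

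(ii) *Under Assumption 2.2, $V_\Theta$ is Lipschitz continuous, with a constant depending only on $M$, $c_0$ and $\operatorname{Lip}g$, and it is a two-sided $\delta$-subsolution. In addition, $V$ is a solution.*

*Proof.* (i) The multimapping
$$x\mapsto\Big\{\Big(\sum_i\theta_if_i(x,u_i),\,l\Big)\ ;\ \theta_1=1-\theta_2\in\Theta(x),\ u_i\in U,\ \sum_i\theta_i\ell_i(x,u_i)\le l\le M\Big\}\tag{3.1}$$
is regular. When $\delta_k\to0$, the upper limit of the corresponding graphs is contained in the graph associated with Problem (2.1). Both claims follow from the convergence theorem for differential inclusions and Filippov's selection lemma [2], as in [9, Propositions 2.1 and 3.1].

(ii) Extending or truncating a process by $r$ units of time changes its cost by at most $M(1+\operatorname{Lip}g)r$. Since the data are autonomous, $V_\Theta$ is Lipschitz in $t$. Whatever the rule, a segment traveled at speed $c_0$ is the trajectory of a $\Theta$-process. Inserting such a segment at the beginning of a process and truncating the end gives the Lipschitz bound in $x$.

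Fix $(t,x)$ and $(q,p)$, and choose $u_i\in U$ attaining $H_i(x,-p)$. There is a $\Theta$-process with these constant controls, defined on both sides of $t$, whose trajectory satisfies $y(t)=x$. Near $t$, its weights vanish for $i\notin I_\delta(x)$. The function $s\mapsto V_\Theta(s,y(s))+\int_t^s\sum_i\theta_i\ell_i$ is nondecreasing. We let $s\downarrow t$ if $(q,p)\in D^+V_\Theta(t,x)$, and $s\uparrow t$ if $(q,p)\in D^-V_\Theta(t,x)$. In both cases we obtain
$$q-\sum_i\bar\theta_iH_i(x,-p)\ge0,$$
where $\bar\theta$ is a limit of averages of the weights. This implies (2.2).

Along an optimal process for (2.1), the same function is constant. If $(q,p)\in D^-V(t,x)$, letting $s\downarrow t$ gives $q+p\cdot\xi+l\le0$ for some $(\xi,l)$ in the convex hull of the sets $(f_i,\ell_i)(x,U)$, $i\in I_0(x)$. This implies (2.3). $\square$

### 3.2 An estimate along trajectories

Assumption 2.1 is used only through the following lemma.

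**Lemma 3.1.** *Suppose that Assumption 2.1 holds and let $\mathcal K\subset\mathbb R^n$ be compact. There are $\rho>0$ and, for each $r\in(0,\rho]$, a number $\delta(r)>0$ with the following property. For every $\bar x\in\mathcal K$, there is $e\in B[0,r]$ such that*
$$\psi(x)\le\delta\ \Rightarrow\ \psi(x-e)<-\delta,\qquad\psi(x)\ge-\delta\ \Rightarrow\ \psi(x+e)>\delta,\tag{3.2}$$
*for all $x\in B[\bar x,\rho]$ and $\delta\in[0,\delta(r)]$. In the case of linear growth, $\delta(r)$ can be taken proportional to $r$.*

*Proof.* Cover $\mathcal K$ by finitely many balls $B[x_j,\rho_j]$ such that, on $B[x_j,3\rho_j]$, the function $\psi$ either does not vanish or is strictly increasing along a unit vector $e_j$. Let $\rho:=\min_j\rho_j$. In the first case, take $e=0$ and $\delta(r)<\min_{B[x_j,3\rho_j]}|\psi|$. In the second case, take $e=re_j$ and
$$2\delta(r)<\min\{\psi(y+re_j)-\psi(y)\ ;\ y,\ y+re_j\in B[x_j,3\rho_j]\}.\qquad\square$$

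To treat the two cases of the comparison principle together, we consider functions $w$ for which there are $L,\Lambda\ge0$ such that
$$|p|\le L+\Lambda q\qquad\text{for all }(q,p)\in D^+w(t,x)\cup D^-w(t,x),\quad 0<t<T.\tag{3.3}$$
This holds with $\Lambda=0$ if $w$ is $L$-Lipschitz in $x$. Under Assumption 2.2, one has $H_i(x,p)\ge c_0|p|-M$. Every two-sided $\delta$-subsolution then satisfies (3.3) with $L=M/c_0$ and $\Lambda=1/c_0$.

**Proposition 3.2.** *Let $w$ be a two-sided $\delta$-subsolution satisfying (3.3). Consider a $\delta$-admissible process on $[0,h]$, a number $r>0$ and a vector $e\in B[0,r]$ such that (3.2) holds at every point of $x([0,h])$. Set $\kappa:=K(4Mh+r)$ and $\omega:=\kappa h+4r$. Then*
$$w(\tau,x(0))\le w(\tau+h+\Lambda\omega,x(h))+\mathcal L([0,h])+(L+1)\omega\tag{3.4}$$
*for every $\tau>0$ such that $\tau+h+\Lambda\omega<T$.*

*Proof.* We first note that
$$w(t,y)\le w(t+\Lambda r',y+e')+Lr'\qquad\text{if }|e'|\le r',\quad 0<t\le t+\Lambda r'<T.\tag{3.5}$$
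This follows from (3.3) and Theorem 2.1, applied to $(t,y,s)\mapsto-w(t,y)-Ls$ with the constant velocity $(\Lambda,e'/r',1)$. The rest of the proof is divided into five steps.

**Step 1. The two-clock surface.** Define $a=(a_1,a_2)$ by $a_i(t):=\int_0^t\theta_i$, so that $a_1(t)+a_2(t)=t$. Let $\mathcal C_i$ be the closed convex hull of $\{(f_i,\ell_i)(x(t),u)\ ;\ t\in[0,h],\ u\in U\}$. By the Lipschitz continuity of the data,
$$p\cdot\xi-l\le H_i(y,p)+\kappa(1+|p|)\qquad\text{if }(\xi,l)\in\mathcal C_i,\quad|y-x(0)|\le3Mh+r.\tag{3.6}$$
The formula
$$(P_i,Q_i)(a_i(t)):=\int_0^t\theta_i\,(f_i,\ell_i)(x,u_i)\,\mathrm ds$$
defines a function on $[0,a_i(h)]$, because $\theta_i=0$ a.e. on any interval where $a_i$ is constant. Its difference quotients are weighted averages of points of $\mathcal C_i$, so they belong to $\mathcal C_i$. We extend it affinely to $\mathbb R$, with a slope in $\mathcal C_i$. By construction,
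$$x(t)=x(0)+P_1(a_1(t))+P_2(a_2(t)),\qquad\mathcal L([0,t])=Q_1(a_1(t))+Q_2(a_2(t)).$$

Let $0<\eta<Mh/2$, and replace $(P_i,Q_i)$ by a mollification within uniform distance $\eta$. These functions are now smooth, and $(P_i',Q_i')\in\mathcal C_i$ everywhere. For $s=(s_1,s_2)\in\mathbb R^2$, set
$$\Sigma(s):=x(0)+P_1(s_1)+P_2(s_2).$$
Since $|\Sigma(a(t))-x(t)|\le2\eta$, property (3.2) and compactness give, for $\eta$ small and all $t\in[0,h]$,
$$\begin{aligned}\psi(x(t))\le\delta\ &\Rightarrow\ \psi\big(\Sigma(a(t))-e\big)<-\delta,\\ \psi(x(t))\ge-\delta\ &\Rightarrow\ \psi\big(\Sigma(a(t))+e\big)>\delta.\end{aligned}\tag{3.7}$$

**Step 2. Restriction of $w$ to two translates of the surface.** Set $\tau_-:=\tau+\Lambda r$, $\tau_+:=\tau+3\Lambda r$, and
$$\Phi_\pm(s):=\big(\tau_\pm+(1+\Lambda\kappa)(s_1+s_2),\ \Sigma(s)\pm e\big),$$
$$R(s):=Q_1(s_1)+Q_2(s_2)+(L+1)\kappa(s_1+s_2),\qquad W_\pm:=w\circ\Phi_\pm+R.$$
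Let $S:=\{s\in[-h,h]^2\ ;\ 0\le s_1+s_2\le h\}$. On a small open neighborhood $O$ of $S$, the time component of $\Phi_\pm$ lies in $(0,T)$ and $|\Sigma(s)\pm e-x(0)|<3Mh+r$. We claim that, for $s\in O$,
$$\zeta\in D^+W_\pm(s)\cup D^-W_\pm(s)\quad\Longrightarrow\quad\zeta_i\ge0\ \text{ for some }i\in I_\delta(\Sigma(s)\pm e).\tag{3.8}$$

Suppose first that $\zeta=\nabla\varphi(s)$, where $W_\pm-\varphi$ has a strict local maximum at $s$. For $j$ large, the function
$$(Z,s')\mapsto w(Z)+R(s')-\varphi(s')-j|Z-\Phi_\pm(s')|^2$$
has a local maximum at a point $(Z^j,s^j)$, and these points converge to $(\Phi_\pm(s),s)$. Write $Z^j=(t^j,y^j)$ and $(q,p):=2j(Z^j-\Phi_\pm(s^j))$. Then $(q,p)\in D^+w(Z^j)$, and differentiation in $s'$ gives
$$\partial_i\varphi(s^j)=(1+\Lambda\kappa)q+p\cdot P_i'(s_i^j)+Q_i'(s_i^j)+(L+1)\kappa,\qquad i=1,2.$$
By (2.2), there is $i\in I_\delta(y^j)$ with $H_i(y^j,-p)\le q$. For this index, (3.6) yields $q+p\cdot P_i'+Q_i'\ge-\kappa(1+|p|)$. Hence, by (3.3),
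$$\partial_i\varphi(s^j)\ge\kappa(\Lambda q+L-|p|)\ge0.$$
Along a subsequence the index $i$ is constant, and (3.8) follows as $j\to\infty$. For $\zeta\in D^-W_\pm(s)$, we change the sign of the penalization and take local minima. This produces $(q,p)\in D^-w(Z^j)$, and the computation is unchanged because $w$ is a two-sided $\delta$-subsolution.

**Step 3. A forward path and a backward path.** Let $(\mathbf e_1,\mathbf e_2)$ be the canonical basis of $\mathbb R^2$. The multimappings
$$G_\pm(s):=\operatorname{co}\{\mathbf e_i\ ;\ i\in I_\delta(\Sigma(s)\pm e)\}$$
are regular. By (3.8), Theorem 2.1 applies to the pairs $(-W_-,G_-)$ and $(W_+,-G_+)$. We obtain paths $b,d:[0,h]\to\mathbb R^2$ such that
$$\begin{aligned}&\dot b\in G_-(b),&&b(0)=0,&&W_-(0)\le W_-(b(t)),\\&\dot d\in G_+(d),&&d(h)=a(h),&&W_+(d(t))\le W_+(a(h)).\end{aligned}\tag{3.9}$$
Their velocities lie in the segment $[\mathbf e_1,\mathbf e_2]$, so $b_1+b_2=d_1+d_2=t$ and both paths stay in $S$. The inequalities in (3.9) therefore hold for all $t\in[0,h]$.

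**Step 4. The two paths meet.** Suppose that $b_1(t_0)=a_1(t_0)$, that is, $b(t_0)=a(t_0)$. If $\psi(x(t_0))\le\delta$, then (3.7) gives $\dot b_1=1$ near $t_0$. Otherwise, $\delta$-admissibility gives $\dot a_1=0$ near $t_0$. Thus $b_1-a_1$ is nondecreasing near each of its zeros. Since it vanishes at $0$, it is nonnegative on $[0,h]$.

Likewise, suppose that $d_1(t_0)=a_1(t_0)$. If $\psi(x(t_0))\ge-\delta$, then $\dot d_1=0$ near $t_0$. Otherwise $\dot a_1=1$ near $t_0$. Thus $d_1-a_1$ is nonincreasing near each of its zeros. Since it vanishes at $h$, it is also nonnegative on $[0,h]$.

Consequently $d_1(0)\ge a_1(0)=b_1(0)$ and $d_1(h)=a_1(h)\le b_1(h)$. By the intermediate value theorem, there is $t_*\in[0,h]$ with $b(t_*)=d(t_*)=:s_*$.

**Step 5. Conclusion.** By (3.5) with $e'=2e$ and $r'=2r$, we have $W_-(s_*)\le W_+(s_*)+2Lr$. Together with (3.9), this gives $W_-(0)\le W_+(a(h))+2Lr$. Letting $\eta\to0$ and using the continuity of $w$, we find
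$$w(\tau_-,x(0)-e)\le w\big(\tau_++(1+\Lambda\kappa)h,\ x(h)+e\big)+\mathcal L([0,h])+(L+1)\kappa h+2Lr.$$
It remains to apply (3.5), with $e'=-e$ and $r'=r$, at both ends. $\square$

We shall use the iterated form of this estimate. Suppose that Assumption 2.1 holds, and consider a $\delta$-admissible process on $[t_0,t_1]\subset(0,T)$ whose trajectory lies in a compact set $\mathcal K$. With the notation of Lemma 3.1, let $N\ge MT/\rho$ be an integer, $r\in(0,\rho]$ and $\delta\le\delta(r)$. Proposition 3.2 applies on each of $N$ equal subintervals. Since the data are autonomous, the inequalities can be chained. We obtain
$$w(t_0,x(t_0))\le w(t_1+\Lambda\Omega,x(t_1))+\mathcal L([t_0,t_1])+(L+1)\Omega,\tag{3.10}$$
provided that $t_1+\Lambda\Omega<T$, where
$$\Omega:=N\omega\le KT\Big(\frac{4MT}N+r\Big)+4Nr.\tag{3.11}$$

## 4 Comparison principle and convergence analysis

### 4.1 Comparison principle

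We can now state our main result.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds. Let $w$ be a two-sided subsolution and $\overline w$ a supersolution such that $w(T,\cdot)\le\overline w(T,\cdot)$. Suppose that Assumption 2.2 holds, or that $w$ is Lipschitz in $x$, uniformly in $t$. Then*
$$w\le\overline w\qquad\text{on }(0,T]\times\mathbb R^n.$$
*Under Assumption 2.2, $V$ is the unique solution with terminal value $g$. Without Assumption 2.2, every Lipschitz solution with terminal value $g$ coincides with $V$.*

*Proof.* In both cases, (3.3) holds. Consider an admissible process on $[t_0,T]$ with $t_0>0$. In (3.10) with $\delta=0$, we let successively $r\to0$, $N\to\infty$ and $t_1\to T$. This gives
$$w(t_0,x(t_0))\le w(T,x(T))+\mathcal L([t_0,T]).\tag{4.1}$$

On the other hand, (2.3) allows us to apply Theorem 2.1 to the function $(t,x,z)\mapsto\overline w(t,x)+z$. The velocities are $(1,\xi,l)$, where $(\xi,l)$ ranges over the set (3.1) associated with Problem (2.1). By Filippov's lemma, from every $(t_0,x_0)\in(0,T)\times\mathbb R^n$ there starts an admissible process such that
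$$\overline w(t,x(t))+\mathcal L([t_0,t])\le\overline w(t_0,x_0)\tag{4.2}$$
for $t<T$. By lower semicontinuity, this also holds for $t=T$. Combining (4.1) and (4.2) along this process gives $w(t_0,x_0)\le\overline w(t_0,x_0)$.

If $w$ is a solution with terminal value $g$ that satisfies (3.3), then (4.1) gives $w\le V$ and (4.2) gives $w\ge V$ for $t>0$. The equality extends to $t=0$, because $V$ is Lipschitz in $t$ by the truncation argument of Proposition 3.1, which does not use controllability. Finally, $V$ is a solution under Assumption 2.2 by Proposition 3.1. $\square$

**Remark 4.1.** Under Assumptions 2.1 and 2.2, we obtain a necessary and sufficient optimality condition. An admissible process starting from $(0,x_0)$ is optimal if and only if its cost equals $w(0,x_0)$ for some two-sided subsolution $w$ with $w(T,\cdot)\le g$.

### 4.2 Convergence of the perturbed problems

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\Theta_k$ be rules of width $\delta_k\to0$.*

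(i) *The functions $V_{\Theta_k}$ converge to $V$ locally uniformly. Up to a subsequence, optimal trajectories for $\Theta_k$ starting from $(0,x_0)$ converge uniformly to an optimal trajectory of (2.1).*

(ii) *If Assumption 2.1 holds with linear growth, then $|V_{\Theta_k}-V|=O(\sqrt{\delta_k})$ on compact sets.*

(iii) *If $\psi(x)=x_n-\varphi(x_1,\dots,x_{n-1})$ with $\varphi$ continuous, then every rule $\Theta$ of width $\delta\le1$ satisfies*
$$\sup_{[0,T]\times\mathbb R^n}|V_\Theta-V|\le C\sqrt\delta,$$
*where $C$ depends only on $M$, $K$, $c_0$, $T$ and $\operatorname{Lip}g$.*

(iv) *For every admissible process on $[0,T]$, there are $\Theta_k$-processes with the same initial point whose trajectories converge uniformly to its trajectory, and whose costs have an upper limit at most equal to its cost.*

*Proof.* Let $\Theta$ have width $\delta$. By Proposition 3.1, both $V$ and $V_\Theta$ are two-sided $\delta$-subsolutions, with a common Lipschitz constant $L$. The processes of both problems are $\delta$-admissible. We apply (3.10) with $\Lambda=0$ to each of the two value functions, along an optimal process of the other problem. By continuity, we may take $t_0\geq0$ and $t_1=T$. Choosing $N=\lceil r^{-1/2}\rceil$ in (3.11), we find on any given compact set
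$$|V_\Theta-V|\le C\sqrt r\qquad\text{whenever $r$ is small and }\delta\le\delta(r).$$
With Proposition 3.1 (i), this proves (i). It also proves (ii), since $\delta(r)$ is then proportional to $r$. In case (iii), property (3.2) holds on all of $\mathbb R^n$ with $e=(0,\dots,0,r)$ for any $r>2\delta$. There is then no restriction on $N$, and (iii) follows.

To prove (iv), fix an integer $N$ and set $t_j:=jT/N$. We apply (i) with the horizon $T/N$, the initial point $x(t_j)$ and the terminal cost $N|\cdot-x(t_{j+1})|$. For $k$ large, we obtain a $\Theta_k$-process starting from $x(t_j)$ whose running cost $\mathcal L_j$ and final point $y_j$ satisfy
$$\mathcal L_j+N|y_j-x(t_{j+1})|\le\mathcal L([t_j,t_{j+1}])+N^{-2}.$$
In particular $|y_j-x(t_{j+1})|=O(N^{-2})$. We join $y_j$ to $x(t_{j+1})$ by a segment traveled at speed $c_0$, concatenate all the pieces, and truncate at time $T$. The total delay is $O(1/N)$. The resulting trajectory is thus within $O(1/N)$ of $x$, and its cost exceeds that of the given process by at most $O(1/N)$. We conclude by letting $N\to\infty$ slowly with $k$. $\square$

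### 4.3 Examples

**Example 4.1 (the exponent $1/2$ is optimal).** Let $n=3$, $\psi(x)=x_3$, $g=0$, $f_i(x,u)=u=(u^1,u^2,u^3)\in[-1,1]^3$, and
$$\ell_i(x,u)=|u^1-1|+|u^2+(-1)^i|+|u^3|+\min(|x_2|,1).$$
Sliding along the first axis with equal weights gives $V(0,0)=0$. Let $\lambda:=\sqrt\delta\le1$ and consider the interface defined by $\tilde\psi(x)=x_3-\delta\sin(x_1/\lambda)$.

Suppose that a process of the perturbed problem costs at most $\lambda^2/10$ over an interval of length $10\lambda$. On this interval, $x_3$ and $x_1-t$ vary by at most $\delta/10$. If $x_3\le0$ at the beginning of the interval, choose a subinterval of length $\lambda$ on which $\sin(x_1/\lambda)\ge1/2$. There $\tilde\psi<0$, so $x_2-t$ varies by at most $\lambda^2/10$. The integral of $\min(|x_2|,1)$ is then at least $\lambda^2/4-\lambda^3/10>\lambda^2/10$, a contradiction. The case $x_3>0$ is symmetric. The perturbed value is therefore at least $\lfloor T/(10\lambda)\rfloor\lambda^2/10$, which is of order $\sqrt\delta$.

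**Example 4.2 (Assumption 2.1 cannot be omitted).** Let $n=2$, $T=1$, $U=B[0,1]$, $f_1=2u$, $f_2=u$ and $\ell_i=0$. Let $X_1$ be a union of open discs that accumulate on the whole segment $[0,1]\times\{0\}$ without meeting it, and whose diameters add up to less than $1/2$. Let $X_2:=\mathbb R^2\setminus\overline X_1$. Set $a:=1/2$ on the projection of $X_1$ onto the first axis and $a:=1$ elsewhere. Then $w=t+\int_0^{x_1}a$ is a Lipschitz two-sided subsolution. Traveling along the segment from right to left at speed $2$ is admissible, and it decreases $w$ by at least $1/4$. Hence $w\le V$ fails for $g=w(T,\cdot)$.

**Example 4.3 (four dynamics at a corner).** In the plane, take $f=u\in[-1,1]^2$ and, in each quadrant, $\ell=\|u-b\|_1$ with $b=(-\operatorname{sign}x_1,\operatorname{sign}x_2)$. The Hamiltonian of a quadrant equals $p\cdot b$ for $p\in[-1,1]^2$. The function $w=T-t+|x_2|-|x_1|$ satisfies the analogue of (2.2) for $x\neq0$, and $D^\pm w$ are empty at $x=0$. Yet one can rest at the origin at no cost. For $g=w(T,\cdot)$ and $t<T$, we get $V(t,0)\le0<w(t,0)$. Thus Theorem 4.1 does not extend to general junctions of several regions.

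## 5 Nonsmooth hybrid maximum principle with sliding modes

Throughout this section, Assumption 2.2 and the following hypothesis are in force.

**Assumption 5.1.**

(a) *The function $\psi$ is locally Lipschitz, and $0\notin\partial_C\psi(x)$ for $x\in\Gamma$.*

(b) *The derivatives $D_xf_i$ and $\nabla_x\ell_i$ exist and are continuous, and $g$, $H_1$, $H_2$ are of class $C^1$.*

(c) *For every $(x,p)\in\Gamma\times\mathbb R^n$ with $H_1(x,p)=H_2(x,p)$, there is $\beta\in[0,1]$ such that*
$$v\cdot\big(\beta\nabla_pH_1(x,p)-(1-\beta)\nabla_pH_2(x,p)\big)\ne0\qquad\text{for all }v\in\partial_C\psi(x).$$

If $\psi$ is of class $C^1$, condition (c) says that the two maximizing velocities are not both tangent to $\Gamma$ when the two Hamiltonians are equal. It excludes neither sliding nor grazing. For instance, take $f_1=u+b$, $f_2=u-b$ and $\ell_i=|u|^2/2+c_i(x)$, where $U$ is a ball centered at $0$ of radius larger than $|b|$. Then (c) holds with $\beta=1/2$ as soon as $v\cdot b\ne0$ for all $x\in\Gamma$ and $v\in\partial_C\psi(x)$.

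### 5.1 The PMP for the regularized problems and its consequences

Let $x^*$ be an optimal trajectory starting from $(0,x_0)$, and set $\mathcal Z:=\{t\ ;\ x^*(t)\in\Gamma\}$. As in [9], let $\psi_k$ be smooth mollifications of $\psi$. We use the gradient consistency [22, Theorem 9.67] in the following form: for all $\bar x$ and $\varepsilon>0$,
$$\nabla\psi_k(x)\in\partial_C\psi(\bar x)+B[0,\varepsilon]\qquad\text{for $x$ near $\bar x$ and $k$ large.}\tag{5.1}$$

Choose positive numbers $\delta_k\to0$ with $|\psi_k-\psi|\le\delta_k$ on $B[x_0,MT+1]$. Let $\chi(z):=(1-\sin(\pi z/2))/2$ on $[-1,1]$, extended by constants. Then $\chi$ is of class $C^1$, nonincreasing, and $\chi(1-\chi)\le|\chi'|$. The single-valued rule $\Theta_k:=\chi(\psi_k/\delta_k)$ has width $2\delta_k$ on this ball.

Let $x_k$ minimize, over $\Theta_k$-processes starting from $x_0$, the sum of the cost and of $\int_0^T|x-x^*|^2\,\mathrm dt$. By Theorem 4.2 (iv), the upper limit of these minima is at most $V(0,x_0)$. By Theorem 4.2 (i), the integral term must then tend to zero. Since the trajectories are equi-Lipschitz, $\varepsilon_k:=\|x_k-x^*\|_\infty\to0$.

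These problems have $C^1$ data and a free final point, so the classical PMP applies in normal form. At a maximizing control, the gradient of $p\cdot f_i-\ell_i$ in $(x,p)$ equals $\nabla H_i$. We thus obtain a covector $p_k$ with $p_k(T)=-\nabla g(x_k(T))$ and
$$\dot x_k=\sum_i\theta_i^k\nabla_pH_i,\qquad\dot p_k=-\sum_i\theta_i^k\nabla_xH_i+m_k\xi_k+2(x_k-x^*).\tag{5.2}$$
Here and below, the Hamiltonians are evaluated at $(x_k,p_k)$, and
$$\theta_1^k=1-\theta_2^k=\Theta_k(x_k),\qquad\xi_k=\nabla\psi_k(x_k),\qquad m_k=\frac1{\delta_k}\Big|\chi'\Big(\frac{\psi_k(x_k)}{\delta_k}\Big)\Big|\,(H_1-H_2).$$

The function $E_k:=\sum_i\theta_i^kH_i$ satisfies $\dot E_k=2(x_k-x^*)\cdot\dot x_k=O(\varepsilon_k)$, and $E_k(T)$ is bounded. Since $E_k\ge c_0|p_k|-M$, the covectors stay in a fixed ball $B[0,R]$. As in [10], the main issue is to bound $(m_k)$ in $\mathrm L^1$. We first show that $m_k$ cannot oscillate much locally. Set
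$$\Pi:=\nabla_xH_1\cdot\nabla_pH_2-\nabla_pH_1\cdot\nabla_xH_2,\qquad N_k(J):=\min\Big(\int_Jm_k^+,\int_Jm_k^-\Big).$$

**Lemma 5.1.** *There are $C>0$ and a finite open cover of $x^*([0,T])\times B[0,R]$ with the following property for $k$ large. If $(x_k,p_k)$ stays in one member of the cover on a closed interval $J$, then $J$ splits into two possibly empty intervals $J_0$ and $J_1$ such that $m_k$ does not change sign on $J_1$ and*
$$\int_{J_0}|m_k|\le C|J|,\qquad N_k(J_0)\le C|J|\big(\operatorname{osc}_J\Pi(x_k,p_k)+\varepsilon_k\big).\tag{5.3}$$
*In particular, $N_k(J)\le C|J|$.*

*Proof.* By compactness, it suffices to work near a point $(\bar x,\bar p)$. If $\bar x\notin\Gamma$, then $m_k=0$ there for $k$ large. If $H_1\neq H_2$ at $(\bar x,\bar p)$, then $m_k$ does not change sign there. In both cases we take $J_0=\emptyset$.

Otherwise, take $\beta$ from Assumption 5.1 (c). By (5.1) and the convexity of $\partial_C\psi(\bar x)$, there are $\sigma\in\{-1,1\}$ and $c>0$ such that
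$$\sigma\,\xi_k\cdot\big(\beta\nabla_pH_1-(1-\beta)\nabla_pH_2\big)\ge c$$
near $(\bar x,\bar p)$, for $k$ large. Set $\vartheta_k:=\beta\theta_2^k+(1-\beta)\theta_1^k\in[0,1]$ and
$$\gamma_k:=\beta(H_1-E_k)-(1-\beta)(H_2-E_k)=\vartheta_k(H_1-H_2).$$
Wherever $m_k\ne0$, both weights are positive, so $\gamma_k$ is nonzero and has the sign of $m_k$. Differentiating the first expression of $\gamma_k$ along (5.2) gives
$$\dot\gamma_k=m_k\,\xi_k\cdot\big(\beta\nabla_pH_1-(1-\beta)\nabla_pH_2\big)+\vartheta_k\Pi+O(\varepsilon_k).$$
It follows that
$$\sigma\frac{\mathrm d}{\mathrm dt}\gamma_k^\pm\ge c\,m_k^\pm-(\sigma\Pi)^\mp-O(\varepsilon_k)\qquad\text{a.e. on }J.\tag{5.4}$$

If $\gamma_k$ has no zero in $J$, take $J_0=\emptyset$. Otherwise, let $J_0$ be the part of $J$ up to the last zero if $\sigma=1$, and the part from the first zero onward if $\sigma=-1$. The integral over $J_0$ of the left side of (5.4) is then nonpositive. Hence
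$$c\int_{J_0}m_k^\pm\le|J|\Big(\sup_J(\sigma\Pi)^\mp+O(\varepsilon_k)\Big),$$
which gives (5.3). On $J_1:=J\setminus J_0$, the function $\gamma_k$ does not vanish, so $m_k$ does not change sign. $\square$

**Proposition 5.1.** *There is $\tau>0$ such that $N_k(J)\le3C|J|$ for $k$ large and every interval $J$ with $|J|\le\tau$. Moreover, $(m_k)$ is bounded in $\mathrm L^1$.*

*Proof.* By (5.2) and the Lebesgue number lemma, there are $\alpha,\tau>0$ such that Lemma 5.1 applies, for $k$ large, to every $J$ with $|J|\le\tau$ and $\int_J|m_k|\le\alpha$. We may assume that $2C\tau<\alpha$.

Let $J=[t_0,t_1]$ satisfy $|J|\le\tau$ and $A:=\int_J|m_k|>\alpha$. For $s\in[0,A-\alpha]$, consider the window
$$J^s:=\Big\{t\in J\ ;\ s\le\int_{t_0}^t|m_k|\le s+\alpha\Big\}.$$
The function $s\mapsto\int_{J^s}m_k$ is continuous, and its absolute value is $\alpha-2N_k(J^s)\ge\alpha-2C\tau>0$. It therefore has a constant sign, say positive. Then $\int_{J^s}m_k^-\le C|J^s|$ for every $s$. Since $J$ can be covered by finitely many windows with multiplicity at most three, the first claim follows.

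Now cover $[0,T]$ by finitely many closed intervals $J$ of length at most $\tau$. If $J\cap\mathcal Z=\emptyset$, then $m_k=0$ on $J$ for $k$ large. Otherwise, provided that the intervals are short enough, Assumption 5.1 (a) and (5.1) give a vector $e$ such that $e\cdot\xi_k\ge1$ on $J$ for $k$ large. The integral $\int_Jm_k\,e\cdot\xi_k$ is bounded, by (5.2) and the bound on $p_k$. Since the smaller of $\int_Jm_k^+$ and $\int_Jm_k^-$ is bounded, so is the other. $\square$

### 5.2 Derivation of the HMP

**Theorem 5.1.** *Suppose that Assumptions 2.2 and 5.1 hold, and let $x^*$ be any optimal trajectory of (2.1) on $[0,T]$. Then there exist*

- *measurable weights $\theta_1,\theta_2\geq0$ with $\theta_1+\theta_2=1$ and $\theta_i(t)=0$ for $i\notin I_0(x^*(t))$,*
- *a finite signed measure $\mu$ supported on $\mathcal Z$, and a Borel function $v$ with $v(t)\in\partial_C\psi(x^*(t))$ for $|\mu|$-a.e. $t$,*
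- *a covector $p$ of bounded variation and a constant $E$,*

*satisfying:*

(i) *the adjoint equation and the terminal condition*
$$p(t)=-\nabla g(x^*(T))+\int_t^T\sum_i\theta_i\nabla_xH_i(x^*,p)\,\mathrm ds-\int_{[t,T]}v\,\mathrm d\mu,\qquad t\in[0,T];$$

(ii) *the Hamiltonian maximization condition*
$$\dot x^*(t)=\sum_i\theta_i(t)\nabla_pH_i(x^*(t),p(t))\qquad\text{a.e. }t\in[0,T];$$

(iii) *the Hamiltonian constancy: $H_i(x^*(t),p(t))=E$ for a.e. $t$ such that $\theta_i(t)>0$.*

*Proof.* By Proposition 5.1 and Helly's theorem, we may assume that $p_k$ converges pointwise and that $E_k$ converges uniformly to a constant $E$. We may also assume that $\theta_i^k\rightharpoonup\theta_i$ weakly in $\mathrm L^2$, and that
$$m_k^\pm\,\mathrm dt\rightharpoonup\mu_\pm,\qquad m_k^\pm\xi_k\,\mathrm dt\rightharpoonup v_\pm\mu_\pm$$
as measures on $[0,T]$. The measures $\mu_\pm$ are supported on $\mathcal Z$, and $\theta_i=0$ where $i\notin I_0(x^*)$. By (5.1), convexity and differentiation of measures, $v_\pm(t)\in\partial_C\psi(x^*(t))$ for $\mu_\pm$-a.e. $t$.

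Let $p$ be the limit of $p_k$. Passing to the limit in (5.2) gives (ii). After modifying $p$ at the atoms of $\mu_\pm$, it also gives (i) with $v_+\mu_+-v_-\mu_-$ in place of $v\mu$. Item (iii) follows from
$$|\theta_i^k(H_i-E_k)|=\theta_1^k\theta_2^k|H_1-H_2|\le\delta_k|m_k|,$$
since the right side tends to zero in $\mathrm L^1$.

It remains to prove that $\mu_+$ and $\mu_-$ are mutually singular. Their infimum $\nu$ satisfies $\nu(J)\le\liminf_kN_k(J)$ for every relatively open interval $J$. By Proposition 5.1, $\nu$ has a bounded density. Let $t\in(0,T)$ be a Lebesgue point of this density that is not an atom of $\mu_\pm$, and let $J=[t-\eta,t+\eta]$. Then
$$\lim_{\eta\to0}\ \limsup_{k\to\infty}\ \sup_J\big|(x_k,p_k)-(x^*(t),p(t))\big|=0,$$
so Lemma 5.1 applies on $J$ for $\eta$ small and $k$ large. One of the two open halves of $J$ is contained in $J_0$ or in $J_1$. By (5.3) and the continuity of $\Pi$, one of the two halves therefore has $\nu$-measure $o(\eta)$. The density thus vanishes at $t$, and $\nu=0$. We conclude by setting $\mu:=\mu_+-\mu_-$ and $v:=v_\pm$ on disjoint Borel sets carrying $\mu_\pm$. $\square$

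**Remark 5.1.** At every $t\in(0,T)$, item (i) gives $p(t^+)-p(t^-)=\mu(\{t\})\,v(t)$, which is the discontinuity condition of [9, Theorem 4.1]. Here the jumps may be infinite in number, and they are summable. The nonatomic part of $\mu$ accounts for motion along the interface.

## 6 Discussions and conclusion

We have shown that, for two controllable dynamics, a regional problem is well posed as soon as its interface is locally a continuous graph. The value function is characterized by local inequalities that do not refer to the geometry of the interface. In particular, the mollification proposed in [9] converges with no information on the structure of optimal trajectories.

Several questions are left open. We do not know whether controllability in the directions transverse to a Lipschitz interface is enough for Theorem 4.2. Example 4.3 shows that junctions of several regions call for a stronger notion of subsolution, able to detect saddle points. Finally, Theorem 5.1 is restricted to $C^1$ Hamiltonians, a free final point and the non-tangency condition (c). It would be interesting to determine which necessary conditions remain valid when both maximizing velocities are tangent to the interface.
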